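# Towards Counting the Condensed Orientations of Neural Networks at Initial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural network is trained from small weights, its neurons first gather on isolated orientations. Zhou et al. (2022) conjectured that an activation of multiplicity $p$ allows at most $2p$ orientations, and verified this at leading order for $p=1$ and for input dimension $d=1$. We settle the conjecture: it holds if and only if $p\le2$ or $d=1$. The maximal number is exactly $p^2-p+2$ for $d=2$, and it is exponential in $d$ for every $p\ge3$. For $p=3$ it lies between $3\cdot2^{d/2}$ and $2^{d+1}$. For every even $p\ge4$ the base of the exponential lies between $0.72(p-1)$ and $p-1$. For the exact training dynamics of two-layer networks, we prove that the orientations we count are precisely those on which neurons condense with positive probability.

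## 1 Introduction

A wide network with small initialization behaves at first like a narrow one, because many of its neurons acquire the same orientation. This is called condensation. The number of orientations measures the effective size of the network in the initial stage.

Zhou et al. (2022) related this number to the multiplicity $p$ of the activation at the origin. Their experiments never showed more than $2p$ orientations. Their Proposition 1 proves this bound for the leading-order dynamics when $p=1$ or when the input of the layer has dimension $d=1$. They left the other cases open, and the survey of Xu et al. (2025) reports the same two cases. The remaining question is: **how many condensed orientations can there be for general multiplicity and input dimension?**

Write $N(p,d)$ for the maximal number. We obtain the following results.

- $N(p,d)=2p$ exactly when $p\le2$ or $d=1$. In every other case $N(p,d)\ge N(p,2)=p^2-p+2>2p$.
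- For $p\ge3$, the growth of $N(p,d)$ in $d$ is exponential, with base at most $p-1$. We give two constructions, with bases $\sqrt{p-1}$ and $1/(2^{1/\lfloor p/2\rfloor}-1)$.
- The count describes actual training. In two-layer networks with Gaussian initialization, each counted orientation occurs with positive probability, and almost surely no other does. A wide network can occupy exponentially many of them in one run.

## 2 Related works

Maennel et al. (2018) studied the early alignment of ReLU neurons, and Chen et al. (2023) analyzed the exact dynamics for multiplicity one. Kumar and Haupt (2025) showed that small weights of a homogeneous network either shrink or align with a KKT point of a correlation function. We use their rescaling of time. These works do not count orientations for higher multiplicity.

The stationary orientations are eigenvectors of a symmetric tensor. Cartwright and Sturmfels (2013) counted the complex eigenvectors. Kozhasov (2017), extending a construction of Gichev (2009), showed that all of them can be real. That count includes saddles, so it does not by itself decide the conjecture. Our upper bound and our value for $d=2$ are short deductions from these works.

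For local extrema at a fixed degree and in high dimension, we know two earlier sources of lower bounds. The first is random forms, which give the base $\sqrt{p-1}\,e^{-(p-2)/p}$ (Auffinger et al., 2013). The second is sums of polynomials in separate variables. Univariate summands give the base $\lfloor p/2\rfloor$. Bivariate summands give at most $(p^2/2-p+1)^{1/2}$, by the bound of Durfee et al. (1993). Our bases exceed all of these for $p=3$ and for every even $p\ge4$.

| $p$ | these earlier constructions | this paper | upper bound |
|---|---|---|---|
| 3 | $1.013$ | $1.414$ | 2 |
| 4 | $\le2.237$ | $2.414$ | 3 |
| 6 | $\le3.606$ | $3.847$ | 5 |
| 8 | $\le5$ | $5.285$ | 7 |

Our first construction uses a chain-type polynomial, whose large diagonal symmetry group is classical. The second uses Viro's patchworking in the form developed for complete intersections by Sturmfels (1994). Its closest precedent is Bihan (2003), who combined two polynomials by the same staircase scaling to obtain hypersurfaces with many components. His recursive bounds are stronger than ours in the limit of large degree. We track local maxima instead of components, which gives an explicit bound at each degree, starting from four.

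## 3 Preliminary: Networks, initial stage and condensed orientations

Consider the two-layer network and loss
$$f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad R(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2,$$
where $x_i\in\mathbb R^d\times\{1\}$. Neuron $j$ has parameters $z_j=(a_j,w_j)$ and orientation $u_j=w_j/|w_j|\in S^d$. The activation has **multiplicity $p$** if $\sigma^{(s)}(0)=0$ for $1\le s<p$ and $\sigma^{(p)}(0)\ne0$.

For small weights, $\dot w_j=a_j\nabla T(w_j)$ at leading order, where
$$T(w)=\frac{\sigma^{(p)}(0)}{p!\,n}\sum_{i=1}^n y_i(w\cdot x_i)^p. \tag{1}$$
The leading-order field that Zhou et al. (2022) derive for a deeper layer is also a scalar multiple of such a gradient, with the residuals as labels and the inputs of that layer as samples. Their Proposition 1 counts the critical points of $T$ on $S^d$. In general we must keep only those that attract a growing neuron.

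**Definition 1 (condensed orientation).** Let $T$ be a form of degree $p$ on $\mathbb R^{d+1}$. A condensed orientation is a point $u\in S^d$ with $T(u)\ne0$ at which $|T|$, restricted to $S^d$, has a nondegenerate local maximum. Their set is $A(T)$, and $N(p,d)=\max_T|A(T)|$.

Theorem 2 justifies this definition. Our lower bounds hold all the more if other critical points are counted too.

The powers $(w\cdot x)^p$ with $x\in\mathbb R^d\times\{1\}$ span all forms of degree $p$. Hence every form arises in (1) from a data set with $n=\binom{p+d}{d}$.

Call $T$ **generic** if its critical points on $S^d$ are nondegenerate and have nonzero values. This is an open condition. It is dense by the parametric transversality theorem, because $T\mapsto(T(u),\nabla_ST(u))$ is onto for every $u$. Here $\nabla_S$ is the spherical gradient. Nondegenerate critical points survive perturbation, so $N(p,d)$ is attained on a nonempty open set of generic forms.

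**Lemma 1.** Call a compact set $V\subset S^d$ a *peak* of $T$ if, for some sign $\varsigma$, the maximum of $\varsigma T$ on $V$ is positive and is not attained on $\partial V$. If a form of degree $p$ has $k$ disjoint peaks, then $N(p,d)\ge k$.

*Proof.* The same sets are peaks of a nearby generic form. Each contains a condensed orientation of that form. ∎

**Initial stage.** We initialize $z_j(0)=\varepsilon\xi_j$ with independent standard Gaussian vectors $\xi_j$, and let $\varepsilon\to0$, possibly along a sequence. Observation times $t(\varepsilon)$ are *initial* if $\sup_{t\le t(\varepsilon)}|\theta(t)|\to0$. At such times neuron $j$ is *amplified* if $|w_j(t(\varepsilon))|/\varepsilon\to\infty$. It *condenses at $v$* if, in addition, $u_j(t(\varepsilon))\to v$.

## 4 Initial condensation on more than $2p$ orientations

We begin with two explicit examples, both for $p\ge2$.

### 4.1 Two-dimensional input

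This example is a variant of the one of Gichev (2009). Write $u=(\cos\phi,\sin\phi\cos\psi,\sin\phi\sin\psi)$ and put
$$T=\cos p\phi+\tfrac14\sin^p\phi\,\cos p\psi .$$
The first term is a Chebyshev polynomial in $u_0$ with the parity of $p$. The second is $\frac14\operatorname{Re}(u_1+\mathrm iu_2)^p$. So $T$ is the restriction of a form of degree $p$.

For $1\le k\le p-1$, and for each of the $p$ angles $\psi_0$ with $\cos p\psi_0=(-1)^k$, consider the box
$$|\phi-k\pi/p|\le\frac{\pi}{4p},\qquad|\psi-\psi_0|\le\frac{\pi}{2p}.$$
At its center $|T|>1$. On the sides where $\psi$ is constant, $|T|\le1$. On the other sides, $|T|\le2^{-1/2}+\frac14<1$. So every box is a peak.

The two polar caps of radius $\pi/(4p)$ are also peaks, because $|T|=1$ at the poles. All these sets are disjoint, and Lemma 1 gives
$$N(p,2)\ge p(p-1)+2. \tag{2}$$
For instance, the activation $x^2\tanh x$ admits eight orientations instead of the conjectured six.

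### 4.2 Multidimensional input

**Proposition 1.** Let $l=\lfloor(d+1)/2\rfloor$. There is a form $T$ of degree $p$ with $2p(p-1)^{l-1}$ disjoint peaks, each containing a global maximizer of $|T|$ on $S^d$.

*Proof.* Group the first $2l$ coordinates into complex numbers $\zeta_k=r_ke^{\mathrm i\phi_k}$. The form will not involve the remaining coordinate, if there is one, so that coordinate vanishes at every maximizer. For $l=1$ take $T=\operatorname{Re}\zeta_1^p$. For $l\ge2$ take
$$T=\operatorname{Re}\big(K\zeta_1^{p-1}\zeta_2+\zeta_2^{p-1}\zeta_3+\dots+\zeta_{l-1}^{p-1}\zeta_l+\zeta_l^p\big),\qquad K=2^pl .$$
Let $P(r)$ be the same expression with $r_k$ in place of $\zeta_k$, so that $|T|\le P(r)$. Let $\mathcal R$ be the set of maximizers of $P$ on $\{r\ge0,\ |r|=1\}$.

Every $r\in\mathcal R$ has positive coordinates. Indeed, $r_1=0$ gives $P\le l-1$, whereas $r_1=r_2=2^{-1/2}$ gives $P>l$. If $r_k>0=r_{k+1}$, then raising $r_{k+1}$ to a small $\delta$ gains a positive multiple of $\delta$, while renormalizing costs only $O(\delta^2)$.

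The phases of the $l$ terms are given by the torus endomorphism
$$\phi\mapsto\big((p-1)\phi_1+\phi_2,\ \dots,\ (p-1)\phi_{l-1}+\phi_l,\ p\phi_l\big),$$
whose determinant is $p(p-1)^{l-1}$. Let $\Theta$ be the preimage of the two points $(0,\dots,0)$ and $(\pi,\dots,\pi)$. Then $|\Theta|=2p(p-1)^{l-1}$.

The set of global maximizers of $|T|$ is the disjoint union of the compact sets $\mathcal R\times\{\phi\}$, $\phi\in\Theta$. Small closed neighborhoods of these sets are the required peaks. ∎

## 5 Analysis of the number of condensed orientations

**Theorem 1.** Let $p,d\ge1$.

(a) If $p\le2$ or $d=1$, then $N(p,d)=2p$. Otherwise $N(p,d)\ge N(p,2)=p^2-p+2>2p$.

(b) If $p\ge3$ and $d\ge2$, then
$$2p(p-1)^{\lfloor(d-1)/2\rfloor}\le N(p,d)\le1+\sum_{i=0}^d(p-1)^i .$$

(c) If $p\ge4$ and $q=\lfloor p/2\rfloor$, then
$$N(p,d)\ge\frac{\beta^d}{d},\qquad\text{where }\ \beta=\frac1{2^{1/q}-1}>\frac q{\ln2}-\frac12 .$$

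**Remark (the idea behind (c)).** We maximize one coordinate subject to $k$ equations of degree $q$, which are enforced by a penalty of degree $2q$. After a suitable scaling, the problem decouples into $k$ blocks of consecutive variables. Each way of cutting the variables into blocks appears in its own region of space, so the local maxima of all the decoupled problems add up.

The following lemma supplies the blocks. For $h\in\mathbb R^\ell$ write $h(\lambda)=1+h_1\lambda+\dots+h_\ell\lambda^\ell$, and put
$$g_\mu(h)=\prod_{i=1}^qh(2i)-\mu\prod_{i=1}^qh(2i-1).$$
A *summit* is a point of $\{g_\mu=0\}$ at which $\nabla g_\mu\ne0$, $h_\ell\ne0$, and $|h_\ell|$ has a strict local maximum on $\{g_\mu=0\}$.

**Lemma 2.** Let $1\le\ell\le q$. For all sufficiently small $\mu>0$ there are at least $\binom q\ell$ summits.

*Proof.* Fix $S\subset\{1,\dots,q\}$ with $|S|=\ell$. Consider the polynomials
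$$h(\lambda)=\prod_{s\in S}(1-\lambda/\rho_s),\qquad\rho_s=2s\,e^{\chi_s},\quad0<\chi_s<\delta .$$
For small $\delta$ we have $\rho_s\in(2s,2s+1)$. Thus the $\chi_s$ are coordinates on an open subset of $\mathbb R^\ell$, and different sets $S$ give disjoint subsets.

In these coordinates $|h_\ell|$ is a positive multiple of $\exp(-\sum\chi_s)$. Moreover, $g_\mu$ is a nonvanishing function times $\exp(\sum\psi_s(\chi_s))-\mu$, where
$$\psi_s(\chi_s)=\log\prod_{i=1}^q\frac{\rho_s-2i}{\rho_s-2i+1}.$$
Every factor in this product is positive, and $\psi_s(\chi)-\log\chi$ is smooth at $0$. After decreasing $\delta$, each $\psi_s$ is strictly concave, with $\psi_s\to-\infty$ and $\psi_s'\to+\infty$ at $0$.

For large $\Lambda$, define $\chi_s^*$ by $\psi_s'(\chi_s^*)=\Lambda$. The sum $\sum\psi_s(\chi_s^*)$ is continuous in $\Lambda$ and tends to $-\infty$. For every small $\mu$, it therefore equals $\log\mu$ for some $\Lambda>0$. At this point $g_\mu=0$ and $\nabla g_\mu\ne0$.

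For any other solution $\chi$ in the chart, strict concavity gives
$$0=\sum_s\big(\psi_s(\chi_s)-\psi_s(\chi_s^*)\big)<\Lambda\sum_s(\chi_s-\chi_s^*).$$
Hence $\chi^*$ is a summit. ∎

*Proof of Theorem 1.*

**Parts (a) and (b).** We use the following consequence of Cartwright and Sturmfels (2013), stated as Lemma 1 in Kozhasov (2017): a form of degree $p$ that is a Morse function on $S^d$ has at most $2\sum_{i=0}^d(p-1)^i$ critical points there.

Let $T$ be generic, with $c_i$ critical points of index $i$. Then $|A(T)|\le c_0+c_d$. For $d\ge3$, the Morse inequalities give $c_1\ge c_0-1$ and $c_{d-1}\ge c_d-1$. For $d=2$, the Euler characteristic gives $c_1=c_0+c_2-2$. In both cases there are at least $2(c_0+c_d)-2$ critical points. This proves the upper bound in (b).

The lower bound in (b) follows from Proposition 1 and Lemma 1. For $d=2$, the upper bound coincides with (2).

For $d=1$ there are at most $2p$ critical points, and $\operatorname{Re}(u_0+\mathrm iu_1)^p$ has $2p$ condensed orientations. For $p=1$ there are at most two critical points. For $p=2$, a nondegenerate local extremum is a unit eigenvector for a simple largest or smallest eigenvalue, so there are at most four.

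Finally, $N(p,d+1)\ge N(p,d)$. Indeed, a form that ignores the new coordinate equals $(1-u_{d+1}^2)^{p/2}$ times its value at the corresponding point of the equator, so it keeps its condensed orientations. This completes (a).

**Part (c).** We proceed in four steps.

*Step 1: the equations.* For $\omega=(\omega_0,\dots,\omega_d)$ write $\omega(\lambda)=\sum\omega_i\lambda^i$, and define the form
$$G(\omega)=\prod_{i=1}^q\omega(2i)-\mu\prod_{i=1}^q\omega(2i-1).$$
If $\omega(\lambda)=\omega_a\lambda^ah(\lambda)$, then
$$G(\omega)=\omega_a^q\prod_{i=1}^q(2i)^a\cdot g_{\mu_a}(h),\qquad\mu_a=\mu\prod_{i=1}^q\Big(1-\frac1{2i}\Big)^a\in(0,\mu]. \tag{3}$$
Fix $\mu$ so small that Lemma 2 applies on all of $(0,\mu]$ for every $\ell\le q$. Fix $k\le d$ and set $\omega_0=1$. For a large number $M$, put
$$G_j(\omega)=G(\omega_0,M^j\omega_1,M^{2j}\omega_2,\dots,M^{dj}\omega_d),\qquad X=\{G_1=\dots=G_k=0\}\subset\mathbb R^d .$$

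*Step 2: decoupling.* Take a chain $0=i_0<i_1<\dots<i_k=d$ with steps $\ell_j=i_j-i_{j-1}\le q$. Define $\gamma_0=0$ and $\gamma_i-\gamma_{i-1}=j$ for $i_{j-1}<i\le i_j$. Substitute
$$\omega_i=M^{-\gamma_i}\tilde\omega_i,\qquad h^{(j)}=\big(\tilde\omega_i/\tilde\omega_{i_{j-1}}\big)_{i_{j-1}<i\le i_j}\in\mathbb R^{\ell_j}.$$
Then $h=(h^{(1)},\dots,h^{(k)})$ is a coordinate system on the set where all $\omega_{i_j}\ne0$. In it,
$$|\omega_d|=M^{-\gamma_d}J(h),\qquad J(h)=\prod_j|h^{(j)}_{\ell_j}| .$$

The $i$-th argument of $G$ in $G_j$ is $M^{ij-\gamma_i}\tilde\omega_i$. The exponent increases strictly up to $i_{j-1}$, is constant from $i_{j-1}$ to $i_j$, and then decreases strictly. By homogeneity and (3), $G_j$ divided by a nonvanishing factor converges to $g_{\mu_{i_{j-1}}}(h^{(j)})$ as $M\to\infty$. The convergence is in $C^1$ on compact subsets of the chart. Let $X_\infty$ be the common zero set of these limits.

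Choose a summit in each block, and call the resulting point $h^*$. Choose a small closed ball $B$ around $h^*$, inside the chart, such that $h^*$ is the unique maximizer of $J$ on $B\cap X_\infty$. Take the balls disjoint for different choices of summits.

The limit equations involve separate variables, so their gradients at $h^*$ are independent. By the implicit function theorem, $X$ contains points whose coordinates tend to $h^*$. By compactness, the values of $J$ on $X\cap\partial B$ are eventually below a constant smaller than $J(h^*)$.

Let $V$ be the image of $B$ in the $\omega$-space. For large $M$ we conclude:
$$\text{some }\omega^*\in X\cap V\text{ has }\omega_d^*\ne0\text{ and }|\omega_d^*|>|\omega_d|\text{ for all }\omega\in X\cap\partial V. \tag{4}$$

Sets $V$ from different chains $(i_j)$ and $(i_j')$ are also disjoint for large $M$. Let $j$ be the first place where the chains differ, say $i_j<i_j'=b$. Then $\gamma_b>\gamma_b'$. On the sets of the first chain $|\omega_b|=O(M^{-\gamma_b})$. On those of the second, $|\omega_b|\ge cM^{-\gamma_b'}$ with $c>0$.

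*Step 3: passage to the sphere.* Fix a large $M$, and put
$$F=\omega_d^2-K\sum_{j=1}^kG_j^2 .$$
This polynomial has degree at most $p$. By (4), the compact set $\{\omega\in\partial V:|\omega_d|\ge|\omega_d^*|\}$ misses $X$. So for large $K$, every $V$ satisfies
$$F(\omega^*)>\max\{0,\max\nolimits_{\partial V}F\}.$$

For $\nu>0$, define the form
$$T(u)=u_0^p\,F\big(u_1/(\nu u_0),\dots,u_d/(\nu u_0)\big).$$
At the unit vector along $(1,\nu\omega)$, with $\omega\in\mathbb R^d$, its value is $(1+\nu^2|\omega|^2)^{-p/2}F(\omega)$. This tends to $F(\omega)$ uniformly on compact sets as $\nu\to0$. For small $\nu$, each $V$ thus gives a peak in the hemisphere $u_0>0$, and another by the antipodal map. Lemmas 1 and 2 yield
$$N(p,d)\ge2\sum_{\substack{\ell_1+\dots+\ell_k=d\\ \ell_j\ge1}}\ \prod_{j=1}^k\binom q{\ell_j}\qquad(1\le k\le d). \tag{5}$$

*Step 4: counting.* Since $(1+1/\beta)^q=2$, the numbers $\binom q\ell\beta^{-\ell}$ with $\ell\ge1$ form a probability distribution. Its mean is
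$$2q(1-2^{-1/q})\le2\ln2<\tfrac32 .$$
Let $P_d$ be the probability that a random walk from $0$ with these steps visits $d$. Averaging (5) over $k$ gives $N(p,d)\ge2\beta^dP_d/d$.

The walk misses $d$ only if, for some $i\ge1$, it visits $d-i$ and then takes a step larger than $i$. Hence
$$1-P_d\le\sum_{i\ge1}\mathbb P(\ell>i)=\mathbb E\ell-1<\tfrac12 .$$
This proves $N(p,d)\ge\beta^d/d$. The estimate of $\beta$ follows from $1/(e^x-1)>1/x-1/2$ for $x>0$. ∎

We now return to the exact dynamics. Besides the gradient flow $\dot z_j=-\nabla_{z_j}R$, we treat the *scale-free flow*
$$\dot z_j=-|z_j|^{1-p}\nabla_{z_j}R .$$
This flow only changes the learning rate of each neuron. It lets all growing neurons be amplified before the fastest one ends the initial stage.

**Theorem 2.** Let $\sigma\in C^{p+1}(\mathbb R)$ have multiplicity $p\ge2$, with $\sigma(0)=0$. In (a)–(c), let $T$ in (1) be generic and let the width $m$ be fixed.

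(a) Almost surely, under either flow and at any initial times, every amplified neuron condenses at a point of $A(T)$.

(b) Let $v\in A(T)$. With positive probability, a neuron condenses at $v$ under gradient flow, at suitable initial times.

(c) Under the scale-free flow, the times $t=\sqrt{\log(1/\varepsilon)}$ are initial. With probability at least $1-|A(T)|e^{-cm}$, the set of orientations at which neurons condense at these times is exactly $A(T)$. Here $c>0$ depends only on $T$.

(d) Let $T\ne0$ be arbitrary, and let $v_1,\dots,v_k$ be global maximizers of $|T|$ on $S^d$. For all $\delta,\Lambda>0$ there is $\gamma>0$ such that the following holds with probability tending to one as $m\to\infty$. For all sufficiently small $\varepsilon$, at a common initial time of the gradient flow, each $v_i$ is within $\delta$ of the orientations of at least $m^\gamma$ neurons whose input weights have grown by a factor larger than $\Lambda$.

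The proof is in the Appendix. By (c), all $N(p,d)$ orientations can be occupied at once, on an open set of data. By (d) and Proposition 1, ordinary gradient flow can occupy $2p(p-1)^{\lfloor(d-1)/2\rfloor}$ orientations in a single run.

## 6 Discussion

Multiplicity alone controls the number of condensed orientations only for $p\le2$. For $p\ge3$, Theorem 1 shows that $\log N(p,d)$ is of order $d\log p$, uniformly in both parameters. Our examples are designed data sets. The slow growth for random cubic forms suggests why small experiments may not reveal the effect.

Two questions remain. We have not determined $N(p,d)$, or its exact exponential rate, when $p\ge3$ and $d\ge3$. Also, Theorem 1 concerns the leading-order field of any layer, whereas Theorem 2 is proved only for two-layer networks.

## References

- A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66, 2013.
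- F. Bihan. Asymptotiques de nombres de Betti d'hypersurfaces projectives réelles. arXiv:math/0312259, 2003.
- D. Cartwright, B. Sturmfels. The number of eigenvalues of a tensor. *Linear Algebra Appl.* 438, 2013.
- Z. Chen, Y. Li, T. Luo, Z. Zhou, Z.-Q. J. Xu. Phase diagram of initial condensation for two-layer neural networks. arXiv:2303.06561, 2023.
- A. Durfee, N. Kronenfeld, H. Munson, J. Roy, I. Westby. Counting critical points of real polynomials in two variables. *Amer. Math. Monthly* 100, 1993.
- V. M. Gichev. Some remarks on spherical harmonics. *St. Petersburg Math. J.* 20, 2009.
- K. Kozhasov. On fully real eigenconfigurations of tensors. arXiv:1707.04005, 2017.
- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
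- B. Sturmfels. Viro's theorem for complete intersections. *Ann. Scuola Norm. Sup. Pisa* 21, 1994.
- Z.-Q. J. Xu, Y. Zhang, Z. Zhou. An overview of condensation phenomenon in deep learning. arXiv:2504.09484, 2025.
- H. Zhou, Q. Zhou, T. Luo, Y. Zhang, Z.-Q. J. Xu. Towards understanding the condensation of neural networks at initial training. *NeurIPS*, 2022. arXiv:2105.11686.

## A Appendix

### A.1 Dynamics of one neuron

We drop the index $j$ and write both flows as $\dot z=-\eta\nabla_zR$, with $\eta=1$ or $\eta=|z|^{1-p}$. While $|\theta|\le r\le1$, the residuals are $-y_i+O(r)$. Taylor's formula gives
$$\dot a=\eta\big(T(w)+O(r|w|^p)\big),\qquad\dot w=\eta a\big(\nabla T(w)+O(r|w|^{p-1})\big). \tag{6}$$
In particular $|\dot w|\le C|w|$ and $|\dot z|\le C|z|$, so $w$ does not vanish.

Put $a=|z|\sin\alpha$ and $w=|z|\cos\alpha\,u$, with $|\alpha|<\pi/2$. In the time $s$ defined by $ds=\eta|z||w|^{p-2}dt$, equation (6) becomes
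$$\begin{aligned}u'&=\sin\alpha\,[\nabla_ST(u)+O(r)],\\ \alpha'&=\cos\alpha\,[(\cos^2\alpha-p\sin^2\alpha)T(u)+O(r)],\\ (\log|z|)'&=\sin\alpha\cos^2\alpha\,[(p+1)T(u)+O(r)].\end{aligned} \tag{7}$$

The *limit system* is (7) without the error terms. It is a complete smooth flow, and it is a time change of
$$\dot z=\nabla\Phi(z),\qquad\Phi(a,w)=aT(w). \tag{8}$$
Along (8), $\Phi$ is nondecreasing and $\Delta=|w|^2-pa^2$ is constant.

### A.2 Basins of the limit system

Let $T$ be generic and put $\alpha_0=\arctan p^{-1/2}$. Let $\varsigma=\pm1$, and let $v$ be a local maximizer of $\varsigma T$ on $S^d$. We associate with $v$ an equilibrium of the $(u,\alpha)$-equations, which extend smoothly to all $\alpha$.

- If $\varsigma T(v)>0$, so that $v\in A(T)$, take $(v,\varsigma\alpha_0)$.
- If $\varsigma T(v)<0$, take $(v,\varsigma\pi/2)$.

At these points the Jacobian is block diagonal. Its $u$-block is $\sin\alpha\operatorname{Hess}_ST(v)$, which is negative definite. Its $\alpha$-entry is $-2(p+1)\sin\alpha\cos^2\alpha\,T(v)<0$ in the first case, and $p\varsigma T(v)<0$ in the second. So they are hyperbolic sinks.

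For $v\in A(T)$, let $B_v$ be the set of $z$ attracted to the sink of $v$. It is a nonempty open cone. Let $B_0$ be the set attracted to sinks of the second kind.

**Lemma 3.** Almost every $z\in\mathbb R^{d+2}$ lies in $B_0$ or in some $B_v$.

*Proof.* Let $E$ be the set of $z$ with $w\ne0$ such that either $\Delta<0$, or $\Delta>0$ and $\Phi>0$. It is open and forward invariant.

**Case 1: the trajectory meets $E$.** Suppose first that it starts in $E$. Then $a$ keeps its sign $\varsigma$, and $|\sin\alpha|$ is bounded below. Indeed, $\Delta<0$ means $|\alpha|>\alpha_0$. In the other part of $E$, $|w|$ increases, and so does $p\tan^2\alpha=1-\Delta/|w|^2$.

Thus $u$ runs through a whole forward trajectory of $\varsigma\nabla_ST$. It converges to a local maximizer $v$ of $\varsigma T$, unless $u(0)$ lies on one of finitely many stable manifolds of positive codimension.

If $\varsigma T(v)>0$, the equation for $\alpha$ gives $\alpha\to\varsigma\alpha_0$. If $\varsigma T(v)<0$, then $\Phi$ is eventually negative. This forces $\Delta<0$, and the same equation gives $\alpha\to\varsigma\pi/2$.

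So the exceptional points of $E$ form a null set. Their preimages under the flow at integer times are also null, which settles this case.

**Case 2: the trajectory never meets $E$.** Discard the null set where $\Delta=0$ or $\Phi=0$ initially. Then $\Delta>0$, and $\Phi\le0$ forever. The weight $a$ never vanishes: at such a moment either $\Phi$ would become positive or the point would be an equilibrium. Let $\varsigma$ be its sign. In the time $\tau$ with $d\tau=|\sin\alpha|\,ds$,
$$\frac{du}{d\tau}=\varsigma\nabla_ST(u),\qquad\frac{d\log|w|}{d\tau}=p\,\varsigma T(u)\le0 .$$

If $\tau\to\infty$, then $u$ tends to a critical point, where $\varsigma T<0$ by genericity. Then $|w|\to0$, contradicting $|w|^2\ge\Delta$. So $\tau$ has a finite limit $\tau_*$.

Both $|w|$ and $|a|$ are monotone, so $\alpha$ converges. Its limit is $0$ because $\int|\sin\alpha|\,ds<\infty$. Since $\alpha'\to T(u(\tau_*))$, we get $T(u(\tau_*))=0$. Thus $\tau_*$ is the unique time at which the gradient line from $u(0)$ meets $\{T=0\}$.

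Finally, $|w|^2\to\Delta$ gives
$$1-p\tan^2\alpha(0)=\exp\Big(2p\int_0^{\tau_*}\varsigma T(u)\,d\tau\Big).$$
The right side depends only on $u(0)$ and $\varsigma$. For each $u(0)$ at most two values of $\alpha(0)$ are possible, so Case 2 is null by Fubini's theorem. ∎

### A.3 Proof of Theorem 2

**(a)** By Lemma 3, almost surely each initial vector $\xi$ is attracted to a sink. Choose an arbitrarily small closed neighborhood $U$ of that sink on whose boundary the limit field points strictly inward. A sublevel set of a quadratic Lyapunov function will do. The limit trajectory is in the interior of $U$ at some time $s_0$.

For small $r$, Gronwall's inequality and the inward condition show that the solution of (7) lies in $U$ for all $s\ge s_0$, as long as $|\theta|\le r$. For $s\le s_0$, the ratio $|z|/\varepsilon$ stays between two positive constants.

If $\xi\in B_0$, the last equation of (7) shows that $|z|$ does not increase in $U$, so the neuron is not amplified. If $\xi\in B_v$ and the neuron is amplified, then $s>s_0$ at the observation time, so $(u,\alpha)\in U$. Since $U$ is arbitrarily small, the neuron condenses at $v$.

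**(b)** By (6) and Gronwall's inequality, $\varepsilon^{-1}z_j(\varepsilon^{1-p}t)$ converges to the solution of (8) starting at $\xi_j$. The convergence is uniform on every compact interval on which all $m$ solutions exist.

Since $|\nabla\Phi|\le C|z|^p$, each solution exists at least until time $c|\xi_j|^{1-p}$. If $\xi_1\in B_v$, then eventually $\frac d{dt}|z_1|\ge c'|z_1|^p$, and $|w_1|/|z_1|\to\cos\alpha_0$. So $|w_1|$ blows up at a finite time $t_1$.

With positive probability, $\xi_1\in B_v$ and $c|\xi_j|^{1-p}>t_1$ for all $j\ge2$. On this event, let $t_\varepsilon\uparrow t_1$ slowly enough. Then the times $\varepsilon^{1-p}t_\varepsilon$ are initial and neuron 1 is amplified. It condenses at $v$ by the proof of (a).

**(c)** The bound $|\dot z|\le C|z|$ gives $|\theta(t)|\le e^{Ct}|\theta(0)|$, so the stated times are initial. For this flow $ds=\cos^{p-2}\alpha\,dt$.

Let $\xi_j\in B_v$. By the proof of (a), $\cos\alpha$ is bounded below uniformly for small $\varepsilon$, so $s\to\infty$ at the observation times. In $U$, $(\log|z|)'$ is bounded below by a positive constant. The neuron is therefore amplified, and it condenses at $v$.

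Put $c=\min_v\mathbb P(\xi_1\in B_v)>0$. The probability that some $B_v$ contains no $\xi_j$ is at most $|A(T)|e^{-cm}$. Together with (a), this proves (c).

**(d)** Let $\Phi_*=\max_{|z|=1}\Phi>0$ and $K=(p^2-1)\Phi_*$. The maximum is attained at each of the points
$$z^{(i)}=\big(\operatorname{sign}T(v_i)\,\sin\alpha_0,\ \cos\alpha_0\,v_i\big).$$
Hence the rays through these points are invariant under (8). By Euler's identity, every nonzero solution satisfies
$$|z(t)|^{1-p}\ge|z(0)|^{1-p}-Kt,$$
with equality on these rays.

Choose $t_0<1/K$ such that the solution from $z^{(i)}$ has grown by a factor larger than $\Lambda$ at time $t_0$. By continuity, $z^{(i)}$ has a neighborhood $V_i$ whose solutions satisfy
$$|w(t_0)|>\Lambda|w(0)|,\qquad|u(t_0)-v_i|<\delta. \tag{9}$$
Choose $b>1$ with $b^{1-p}>Kt_0$. Choose $\gamma\in(0,1)$ such that every $V_i$ contains a ball inside $\{|z|<1-\gamma\}$. Put $L=\sqrt{2\log m}$.

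Gaussian tail bounds give $\max_j|\xi_j|\le bL$ with probability tending to one. Also $\mathbb P(\xi_j\in LV_i)\ge c\,m^{-(1-\gamma)^2}$, and $1-(1-\gamma)^2>\gamma$. By Chebyshev's inequality, with probability tending to one each $LV_i$ contains at least $m^\gamma$ of the $\xi_j$.

Equation (8) is invariant under $z(t)\mapsto Lz(L^{p-1}t)$. On the two events above, all $m$ solutions therefore exist through time $t_0L^{1-p}$, and those starting in $LV_i$ satisfy the inequalities (9) at that time. These inequalities are strict. By the convergence used in (b), they hold for the exact gradient flow at the initial time $t_0(\varepsilon L)^{1-p}$, for all sufficiently small $\varepsilon$. ∎
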